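# Backward Error of the Last Two Vectors in a Perturbed Lanczos Recurrence

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The Lanczos recurrence for a real symmetric matrix $A$ of order $N$ carries two vectors from one step to the next, a unit vector $q$ and its unnormalized successor $v$. We ask how much the recurrence must be perturbed in order to produce a given pair $(q,v)$, when $A$ is fixed but the starting vector and the number of steps are free. The answer depends on the sum $d$ of the distances between the ordered eigenvalues of $A$ and those of $A-2(qv^T+vq^T)$. For $N\ge3$, and for recurrences that keep consecutive vectors orthogonal, the infimum of the summed norms of the perturbations is exactly $d/4$. For almost every orthogonal pair it is approached by perturbing the first step alone. Without the orthogonality requirement the infimum lies between $d/8$ and $3d/4$. These results do not bound the number of steps, but $N$ steps suffice if each may be perturbed by $Nd$. It is also shown, for $\|A\|\le1$ and $32J^5\epsilon\le1$, that $J$ steps with perturbations of size $\epsilon$ end within $16J^{5/2}\sqrt\epsilon$ of an exact Lanczos pair for an equally close matrix of the same order. The exponent of $\epsilon$ is best possible.

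## 1. INTRODUCTION

The Lanczos algorithm builds an orthonormal basis for a Krylov space of a symmetric matrix $A$ by means of a three-term recurrence. When the recurrence is perturbed, the vectors lose their orthogonality, and their number may far exceed the order $N$ of $A$. They cannot then be the Lanczos vectors of any matrix of order $N$, and so backward error analyses usually pass to a larger space.

Greenbaum [5] showed that the computed tridiagonal matrix is exact for a larger matrix whose eigenvalues lie near those of $A$. For perturbations of size $\epsilon$, her general bound on the distance is of order $\epsilon^{1/4}$. Paige [12] gave an augmented model with error of order $\epsilon$, and Chen [1] iterated it to obtain a model within order $\epsilon$ of a direct sum of copies of $A$. Knyazev [6, 7] recovers the computed vectors from such models and bounds the least lifted backward error from both sides. Chen and Trogdon [2] keep $A$ and alter the starting vector, but need a regular spectral distribution.

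The recurrence itself remembers only two vectors, and the errors already committed affect its future only through them. Greenbaum's proof takes a recurrence from the point it has reached and drives it to termination. Since the recurrence can also be run backward, this suggests a question that does not seem to have been asked. *Which pairs of vectors can a slightly perturbed recurrence for $A$ produce, and what is the least perturbation that accounts for a given pair?* Here the matrix and the dimension are kept, while the starting vector and the number of steps are given up.

It is shown that this backward error has a closed form. To a pair $(q,v)$ we attach a number $d$, its *defect*, which compares the spectrum of $A$ with that of a rank-two modification. For $N\ge3$, the infimum of the total perturbation over recurrences that keep consecutive vectors orthogonal is $d/4$. For almost every orthogonal pair the whole perturbation can be placed in the first step. Thus the accumulated effect of many errors on the last two vectors is that of one error in the initial condition of an otherwise exact recurrence.

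The substitute recurrence may be very long. It can be shortened to $N$ steps if each step may be perturbed by $Nd$. It can be made entirely exact if $A$ and the pair may be changed by order $\sqrt\epsilon$, and no smaller order will do. The last result also lowers the $\epsilon^{1/4}$ in Greenbaum's construction to $\sqrt\epsilon$. No separation of eigenvalues or Ritz values is assumed anywhere.

Several ideas come from elsewhere. Powell [14] showed that conjugate gradients with an arbitrary initial direction either terminates or converges only linearly. The unperturbed Lanczos recurrence with arbitrary initial data is a discrete Neumann system [15], and isospectral rank-two modifications are a familiar source of integrals for systems of this kind [9]. The exact formula rests on the theory of finite-gap Jacobi matrices [3, 17, 18].

The next two sections describe the recurrence and the defect. The main theorems are then stated, the earlier results that they need are collected, and the proofs are given. All quantities are real, apart from a complex variable $z$. Superscripts index vectors, $\|\cdot\|$ is the 2-norm, and $\|\cdot\|_1$ is the trace norm of a matrix. For a unit vector $q$ we write $P_q=I-qq^T$ and $H_q=I-2qq^T$. The eigenvalues of $A$ are $\lambda_1\le\dots\le\lambda_N$.

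## 2. THE RECURRENCE AND THE PAIRS THAT IT PRODUCES

We use the perturbed recurrence of [5]. Given a unit vector $q^1$, set $\beta_0q^0=0$, and for $j=1,\dots,J$ form

$$
\begin{aligned}
\alpha_j&=\langle Aq^j-\beta_{j-1}q^{j-1},q^j\rangle,\\
v^j&=Aq^j-\alpha_jq^j-\beta_{j-1}q^{j-1}-f^j,\\
\beta_j&=\|v^j\|,\qquad q^{j+1}=v^j/\beta_j .
\end{aligned}\tag{2.1}
$$

We require $\beta_j>0$ for $j<J$. Such a sequence will be called a *run*, and it *produces* the pair $(q^J,v^J)$. Its *total perturbation* is $\sum_j\|f^j\|$, and it is *exact* if every $f^j$ is zero. In matrix form,

$$AQ=QT+v^Je^T+F,\tag{2.2}$$

where $Q=(q^1,\dots,q^J)$, $F=(f^1,\dots,f^J)$, $T$ is the symmetric tridiagonal matrix of coefficients, and $e$ is the last coordinate vector.

Eliminating $\alpha_j$ gives

$$v^j=P_{q^j}(Aq^j-\beta_{j-1}q^{j-1})-f^j.\tag{2.3}$$

Hence $\pi_j\equiv\langle v^j,q^j\rangle=-\langle f^j,q^j\rangle$. A run is *locally orthogonal* if every $\pi_j$ is zero. We set $\pi_0=0$.

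By a *pair* we always mean a unit vector $q$ together with a vector $v$. The pair is *orthogonal* if $\langle q,v\rangle=0$.

## 3. A SPECTRUM THAT THE UNPERTURBED RECURRENCE CONSERVES

For a pair $(q,v)$, let $\lambda_1'\le\dots\le\lambda_N'$ be the eigenvalues of

$$A(q,v)\equiv A-2(qv^T+vq^T),$$

and define the *defect* by

$$d(q,v)=\sum_{i=1}^N|\lambda_i'-\lambda_i|.\tag{3.1}$$

In exact arithmetic, $A(q^J,v^J)$ arises from $A$ by changing the sign of $\beta_J$, which does not move the eigenvalues. The following lemma describes what happens in general.

LEMMA 1. *For a unit vector $q$ and any vectors $u,v,\tilde v$,*

$$|d(q,v)-d(q,\tilde v)|\le4\|v-\tilde v\|,\qquad 4|\langle q,v\rangle|\le d(q,v)\le4\|v\|,\tag{3.2}$$

$$H_qA(q,u)H_q=A\big(q,\;P_q(Aq-u)+\langle u,q\rangle q\big).\tag{3.3}$$

*Every run satisfies*

$$d(q^J,v^J)\le4\sum_{j=1}^J\big(\|f^j\|+|\pi_{j-1}|\big)\le8\sum_{j=1}^J\|f^j\|.\tag{3.4}$$

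*Proof.* The sum of the distances between the ordered eigenvalues of two symmetric matrices is at most the trace norm of their difference [8]. Also $\|qx^T+xq^T\|_1=2\|x\|$. These facts, with $d(q,0)=0$ and $\operatorname{tr}A(q,v)=\operatorname{tr}A-4\langle q,v\rangle$, give (3.2).

Expansion gives $H_qAH_q=A(q,P_qAq)$. Conjugation by $H_q$ changes the sign of $P_qu$ in $qu^T+uq^T$ and preserves the component of $u$ along $q$. This proves (3.3).

In a run, $A(q^{j-1},v^{j-1})=A(q^j,\beta_{j-1}q^{j-1})$, where for $j=1$ both sides are read as $A$. By (2.3) and (3.3), this matrix is similar to $A(q^j,v^j+f^j+\pi_{j-1}q^j)$. Apply (3.2) and sum over $j$. ∎

An orthogonal pair $(q^0,v^0)$ with defect $d>0$ lies on a unique two-sided unperturbed sequence $(q^j,v^j)$, $j\in\mathbb Z$. Forward steps are given by (2.3) with $f^j=0$. A backward step is

$$u=P_{q^j}Aq^j-v^j,\qquad q^{j-1}=u/\|u\|,\qquad v^{j-1}=\|u\|\,q^j.\tag{3.5}$$

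By (3.3), all the matrices $A(q^j,v^j)$ have the same eigenvalues. By (3.2), neither direction breaks down, and

$$\beta_j\ge d/4\qquad\text{for all }j\in\mathbb Z.\tag{3.6}$$

The coefficients are bounded, since $|\alpha_j|\le\|A\|$ and $2\beta_j=\|A-A(q^j,v^j)\|\le2\|A\|+d$.

The following example will be used twice. For small $t>0$, let

$$A=\begin{pmatrix}0&2t\\2t&\frac12\end{pmatrix},\qquad q=\begin{pmatrix}1\\0\end{pmatrix},\qquad v=\begin{pmatrix}0\\t\end{pmatrix}.\tag{3.7}$$

Then $A(q,v)=\operatorname{diag}(0,\frac12)$, and $d(q,v)\le16t^2$.

A locally orthogonal run that produces this pair must alternate between the two coordinate axes. Let $n^j$ be the unit normal to $q^j$ for which $\langle Aq^j,n^j\rangle=2t$, and write $v^j=\gamma_jn^j$, $\gamma_0=0$. Then (2.3) becomes $\gamma_j=2t-\gamma_{j-1}-\langle f^j,n^j\rangle$. The quantity $|\gamma_j-t|$ must pass from $t$ to $0$, so the total perturbation is at least $t$. In two dimensions, therefore, the defect does not measure the cost of a locally orthogonal run. It turns out that this is the only exceptional dimension.

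## 4. MAIN THEOREMS AND OUTLINE OF PROOF

The first theorem gives the backward error of a pair.

THEOREM 1. *Let $A$ be any symmetric matrix of order $N\ge3$, and let $(q,v)$ be any orthogonal pair. Then*

$$\inf\sum_j\|f^j\|=\frac14\sum_{i=1}^N\big|\lambda_i\big(A-2qv^T-2vq^T\big)-\lambda_i(A)\big|,\tag{4.1}$$

*where the infimum is over all locally orthogonal runs for $A$, of any length, that produce $(q,v)$.*

One inequality is contained in (3.4). The other will be deduced from the fact that (3.6) is almost always sharp.

THEOREM 2. *Let $N\ge3$, and let the unit vector $q$ have a nonzero component in every eigenspace of $A$. For almost every $v\perp q$, the defect $d=d(q,v)$ is positive, and the unperturbed sequence through $(q,v)$ satisfies*

$$\liminf_{j\to-\infty}\beta_j=\liminf_{j\to+\infty}\beta_j=d/4.\tag{4.2}$$

*For such $v$ and any $\delta>0$, the pair is produced by a locally orthogonal run with $\|f^1\|\le d/4+\delta$ and $f^j=0$ for all $j>1$.*

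The idea is that the coefficients of the unperturbed sequence form a Jacobi matrix whose spectrum consists of the intervals between $\lambda_i$ and $\lambda_i'$. The reflectionless Jacobi matrices with this spectrum form a torus, on which one Lanczos step acts as a translation. One point of the torus has $\beta=d/4$. When $N\ge3$, the translation almost always has dense orbits.

Runs that are not locally orthogonal are covered with the loss of a constant factor.

COROLLARY. *Let $N\ge3$.*

(a) *For any pair, the infimum of the total perturbation over all runs producing it lies between $d/8$ and $3d/4$.*

(b) *Given any run and any $\delta>0$, there is a run for the same matrix that is perturbed only at its first step, by at most $2\sum_j\|f^j\|+\delta$, and that produces a pair within $\delta$ of $(q^J,P_{q^J}v^J)$. If the given run is locally orthogonal, the factor $2$ may be omitted.*

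*Proof.* The lower bound in (a) is (3.4). By (3.2), $|\langle q,v\rangle|\le d/4$ and $d(q,P_qv)\le2d$. Apply Theorem 1 to $(q,P_qv)$, and subtract $\langle q,v\rangle q$ from the last perturbation. This gives the upper bound.

For (b), Lemma 1 gives $d(q^J,P_{q^J}v^J)\le4\sum_j(\|f^j\|+|\pi_j|)$. The defect is continuous, and the pairs covered by Theorem 2 are dense among orthogonal pairs. ∎

These results say nothing about the length of the substitute run. The next theorem bounds the length at the cost of larger perturbations.

THEOREM 3. *Let $A$ be symmetric of any order $N$. Every pair $(q,v)$ is produced by a run of at most $N$ steps whose vectors $q^j$ are linearly independent and whose perturbations satisfy $\|f^j\|\le N\,d(q,v)$. In particular, a pair is produced by an exact run if and only if its defect is zero.*

This run need not be locally orthogonal. It is built backward from the pair, by orthogonalizing with respect to a nonsymmetric bilinear form.

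Finally, we ask how near a computed pair is to an exact one.

THEOREM 4. *Let $\|A\|\le1$, and consider a run of $J$ steps with $\|f^j\|\le\epsilon$, where $32J^5\epsilon\le1$. There is a symmetric matrix $\tilde A$ of order $N$, and an exact run for $\tilde A$ of at most $\min\{J,N\}$ steps, producing a pair $(\tilde q,\tilde v)$ with*

$$\max\big\{\|\tilde A-A\|,\ \|\tilde q-q^J\|,\ \|\tilde v-v^J\|\big\}\le16J^{5/2}\sqrt\epsilon.\tag{4.3}$$

*For every $N\ge2$ and every sufficiently small $\epsilon$, there is such a matrix $A$ and a run with $J\le2$ for which the left side is at least $\sqrt\epsilon/30$, whatever $\tilde A$ and exact run are chosen.*

The proof follows Greenbaum in representing each cluster of Ritz values by one vector. The gain comes from letting the definition of a cluster depend on the last components of the eigenvectors of $T$.

## 5. FINITE-GAP THEORY AND TWO MATRIX LEMMAS

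Let $\Sigma$ be a union of $n\ge2$ disjoint compact intervals of positive length. Its equilibrium measure is the probability measure on $\Sigma$ whose logarithmic potential is constant on $\Sigma$. Let $\omega_1,\dots,\omega_n$ be the masses that it gives to the intervals.

The density of this measure is $|p(x)|/(\pi\sqrt{|R(x)|})$. Here $R$ is the monic polynomial vanishing at the $2n$ endpoints, and $p$ is monic of degree $n-1$. The polynomial $p$ is determined by the nonsingular linear conditions that $p/\sqrt{|R|}$ have integral zero over each gap [19]. An affine change of variable in each integral shows that the $\omega_r$ are real-analytic functions of the endpoints.

Let $\mathcal T_\Sigma$ be the set of bounded two-sided Jacobi matrices $\mathcal J$, with positive off-diagonal entries and spectrum $\Sigma$, that are *reflectionless*. This means that every diagonal entry of $(\mathcal J-z)^{-1}$ has purely imaginary boundary values almost everywhere on $\Sigma$. The following is the finite-gap case of a theorem in [17]; see also [3] and [18, Chapters 8 and 9].

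THEOREM (Sodin and Yuditskii). *With the topology of entrywise convergence, $\mathcal T_\Sigma$ is homeomorphic to $(\mathbb R/\mathbb Z)^{n-1}$. The homeomorphism can be chosen so that the shift of indices becomes translation by $(\omega_1,\dots,\omega_{n-1})$.*

Since $\sum\omega_r=1$, Kronecker's theorem shows that every forward and every backward orbit is dense when $\omega_1,\dots,\omega_n$ are linearly independent over the rationals.

The next lemma is from [10]. Its short proof is included.

LEMMA (O'Dorney). *The signs of the columns of an orthogonal matrix $V$ can be chosen so that $I-V$ is nonsingular and $2(I-V)^{-1}=I+K$, where $K$ is skew-symmetric and $|K_{ik}|\le1$.*

*Proof.* The average of $\det(I-V)$ over all choices of signs is one. Choose the signs to maximize its absolute value, and put $\Omega=2(I-V)^{-1}$. Then $\Omega^T=-V\Omega$, so $\Omega+\Omega^T=2I$, and $K=\Omega-I$ is skew-symmetric.

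Let $\Pi$ be the projector onto coordinates $i$ and $k$. Changing the signs of these two columns multiplies the determinant by

$$\det(I+\Omega V\Pi)=\det\big(I+(K-I)\Pi\big)=K_{ik}^2 .$$

By maximality this is at most one. ∎

The last lemma is the basic identity of [11]. It is obtained by multiplying (2.2) by $Q^T$ and equating the result with its transpose.

LEMMA (Paige). *Write $Q^TQ=I+R+R^T$ with $R$ strictly upper triangular, and let $r=Q^Tv^J$. Then*

$$TR-RT=re^T+M,\tag{5.1}$$

*where $M$ is upper triangular, $M_{jj}=\pi_{j-1}-\pi_j$, and $M_{ik}=\langle q^i,f^k\rangle-\langle f^i,q^k\rangle$ for $i<k$. If $\|f^j\|\le\epsilon$ for all $j$, then $\|M\|\le2J\epsilon$.*

## 6. PROOF THAT THE LEAST TOTAL PERTURBATION IS ONE QUARTER OF THE DEFECT

In Lemmas 2–4 we assume that $N\ge3$ and that no eigenvalue of $A$ has multiplicity greater than two. Let $n$ be the number of distinct eigenvalues.

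Call $\lambda'\in\mathbb R^N$ *admissible* if $\sum\lambda_i'=\sum\lambda_i$, if $\lambda_i'\ne\lambda_i$ for each $i$, and if

$$\lambda_i'<\lambda_{i+1}',\qquad\lambda_i'<\lambda_{i+1},\qquad\lambda_i<\lambda_{i+1}'\qquad(1\le i<N).\tag{6.1}$$

The open intervals $I_i$ with endpoints $\lambda_i$ and $\lambda_i'$ are then disjoint. Let $\Sigma$ be the closure of their union. It has $n$ components, one for each distinct eigenvalue of $A$. A simple eigenvalue is an endpoint of its component, and a double eigenvalue is an interior point.

LEMMA 2. *If $(q,v)$ is an orthogonal pair whose eigenvalue vector $\lambda'$ is admissible, then the coefficients $\alpha_j,\beta_j$, $j\in\mathbb Z$, of the unperturbed sequence through it form a matrix $\mathcal J\in\mathcal T_\Sigma$.*

*Proof.* Define

$$a_j=q^{j\,T}(A-z)^{-1}q^j,\qquad b_j=1-2\beta_j\,q^{j\,T}(A-z)^{-1}q^{j+1},\qquad\Delta=\prod_{i=1}^N\frac{\lambda_i'-z}{\lambda_i-z}.$$

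For every $j$ we have $\Delta=\det(A(q^j,v^j)-z)/\det(A-z)$. The determinant formula for a rank-two modification gives the first of the identities

$$b_j^2-4\beta_j^2a_ja_{j+1}=\Delta,\qquad b_{j-1}+b_j=2(\alpha_j-z)a_j.\tag{6.2}$$

The second follows on multiplying the recurrence for $(A-z)q^j$ by $q^{j\,T}(A-z)^{-1}$.

Let $\sqrt\Delta$ be the branch off $\Sigma$ that equals one at infinity. For large $|z|$, put

$$m_j^+=\frac{2a_{j+1}}{b_j+\sqrt\Delta}=\frac{b_j-\sqrt\Delta}{2\beta_j^2a_j},\qquad m_j^-=\frac{2a_j}{b_j+\sqrt\Delta}=\frac{b_j-\sqrt\Delta}{2\beta_j^2a_{j+1}}.$$

These are nonzero and of order $1/|z|$, uniformly in $j$. Fix $k$, and define a square-summable sequence by

$$g_k=1,\qquad g_{j+1}=-\beta_jm_j^+g_j\quad(j\ge k),\qquad g_j=-\beta_jm_j^-g_{j+1}\quad(j<k).$$

For $j>k$, the second identity in (6.2) gives

$$\frac{((\mathcal J-z)g)_j}{g_j}=\alpha_j-z-\frac{b_{j-1}+\sqrt\Delta}{2a_j}-\frac{b_j-\sqrt\Delta}{2a_j}=0.$$

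The same holds for $j<k$, with the two signs of $\sqrt\Delta$ exchanged. For $j=k$ both signs are negative, and the result is $\sqrt\Delta/a_k$. Hence

$$\big((\mathcal J-z)^{-1}\big)_{kk}=a_k(z)/\sqrt{\Delta(z)},$$

first for large $|z|$ and then for all nonreal $z$.

The right side is analytic off $\Sigma$. On the intervals $I_i$ we have $\Delta<0$ and $a_k$ real, so its boundary values are purely imaginary, and nonzero except at finitely many points. Thus $\mathcal J$ has spectrum $\Sigma$ and is reflectionless. ∎

LEMMA 3. *For each admissible $\lambda'$ there is an orthogonal pair with eigenvalue vector $\lambda'$ and $\|v\|=d/4$.*

*Proof.* Take $A$ diagonal. On the indices with $\lambda_i'>\lambda_i$, the numbers $\lambda_i$ and $\lambda_i'$ interlace strictly. By the inverse eigenvalue theorem for rank-one modifications, there is a vector $x$ supported on these indices such that adding $xx^T$ moves these $\lambda_i$ to $\lambda_i'$. Likewise there is a vector $y$, supported on the other indices, such that subtracting $yy^T$ moves the remaining eigenvalues to their targets.

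Comparing traces gives $\|x\|^2=\|y\|^2=d/2$. Set

$$q=(x+y)/\sqrt d,\qquad v=\sqrt d\,(y-x)/4.$$

Then $\|q\|=1$, $v\perp q$, $\|v\|=d/4$, and $A(q,v)=A+xx^T-yy^T$. ∎

The next lemma is where the condition $N\ge3$ is essential.

LEMMA 4. *For almost every admissible $\lambda'$ in the hyperplane $\sum\lambda_i'=\sum\lambda_i$, the masses $\omega_1,\dots,\omega_n$ of $\Sigma$ are linearly independent over the rationals.*

*Proof.* Fix the signs of the differences $\lambda_i'-\lambda_i$. The admissible vectors with these signs form a convex, relatively open set, on which the $\omega_r$ are real-analytic. Suppose that this set is nonempty. It then contains every vector in the hyperplane that has the given signs and is close enough to $\lambda$. It suffices to show that $\sum k_r\omega_r$ vanishes identically on the set only if $k=0$.

Let $\ell_r$ be the length of the $r$th component of $\Sigma$, and let $W$ be the constant value of the equilibrium potential. The arcsine measure of the $r$th component has potential $\log(4/\ell_r)$ on that component. Integrating the equilibrium potential against it and using Fubini's theorem, we find

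$$W=\omega_r\log(4/\ell_r)+O(1)$$

as all the lengths tend to zero. Hence if $\log(1/\ell_r)=t\tau_r+O(1)$ with $t\to\infty$, the limit of $\omega_r$ is proportional to $1/\tau_r$. An identical relation therefore implies

$$\sum_rk_r/\tau_r=0.\tag{6.3}$$

Choose indices $a,b$ with $\lambda_a'>\lambda_a$ and $\lambda_b'<\lambda_b$. Give $I_b$ length $e^{-t}$, and give the intervals other than $I_a,I_b$ lengths $e^{-t\tau}$ with arbitrary exponents $\tau>1$. The trace condition then gives $I_a$ length $e^{-t}(1+o(1))$. Thus (6.3) holds with $\tau_r=1$ on the components containing $I_a$ and $I_b$, and with arbitrary $\tau_r>1$ on the others. The coefficients $k_r$ of the other components must vanish.

If $A$ has a double eigenvalue, take $a,b$ to be its two indices. Only one coefficient remains, and it vanishes too.

If all eigenvalues are simple, we are left with $k_a+k_b=0$. There is a third index, and its difference has the same sign as that of $a$ or that of $b$, say $a$. Repeating the argument with this index in place of $a$ gives $k_a=0$, and so $k=0$. ∎

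*Proof of Theorem 2.* Suppose first that all multiplicities are at most two. The matrix $A(q,v)-A$ has trace zero, at most one positive eigenvalue, and at most one negative eigenvalue. Hence $\lambda'$ lies in the hyperplane and satisfies the nonstrict form of (6.1). By Lemma 4, outside a null set in the hyperplane it is admissible and has rationally independent masses.

We check that this null set arises only from a null set of vectors $v$. By the hypothesis on $q$, the compression of $A$ to $q^\perp$ has simple eigenvalues $\mu_1,\dots,\mu_{N-1}$. These are the $n-1$ zeros of $q^T(A-z)^{-1}q$ together with the double eigenvalues of $A$. Let $c_k$ and $v_k$ be the components of $P_qAq$ and $v$ along the corresponding eigenvectors. In this basis, completed by $q$, the matrix $A(q,v)$ is an arrowhead matrix, and

$$\prod_{i=1}^N(\lambda_i'-\mu_k)=-(c_k-2v_k)^2\prod_{l\ne k}(\mu_l-\mu_k),\qquad k=1,\dots,N-1.$$

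The left sides define a smooth map from the hyperplane to $\mathbb R^{N-1}$, which takes null sets to null sets. Under the map defined by the right sides, inverse images of null sets are null. This proves the claim.

For every other $v$, Lemma 2 places $\mathcal J$ in $\mathcal T_\Sigma$, and both halves of its orbit are dense. Lemmas 2 and 3 provide a member of $\mathcal T_\Sigma$ with $\beta_0=d/4$. Together with (3.6), this gives (4.2).

Now allow higher multiplicities. If $A$ is a multiple of the identity, then $\beta_j=\|v\|=d/4$ for all $j$. Otherwise, fix an invariant subspace $X$ that contains $q$ and meets each eigenspace of dimension $m$ in dimension $\min\{m,2\}$. Then $\dim X\ge3$.

An orthogonal map that commutes with $A$ and fixes $q$ carries $v$ into $X$, without changing $d$ or the $\beta_j$. Polar coordinates in each eigenspace show that null sets in $X\cap q^\perp$ correspond to null sets in $q^\perp$. The defect is the integral of the absolute difference of two eigenvalue counting functions, so it is unchanged by restriction to $X$. The case already treated therefore applies.

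Finally, choose $k<0$ with $\beta_k\le d/4+\delta$. Start a run at $q^{k+1}$ with first perturbation $\beta_kq^k$ and no others. It follows the unperturbed sequence and arrives at $(q,v)$. ∎

*Proof of Theorem 1.* Let $c(q,v)$ denote the infimum. By (3.4), $c\ge d/4$. Changing the last perturbation shows that

$$c(q,v)\le c(q,\tilde v)+\|v-\tilde v\|$$

for $v,\tilde v\perp q$. With (3.2) and Theorem 2, this proves (4.1) for all $v\perp q$ whenever $q$ has a nonzero component in every eigenspace.

For general $q$, put $u=P_qAq-v$, and let $\tilde u\perp q$ be nonzero. The pair $(q^-,v^-)=(\tilde u/\|\tilde u\|,\|\tilde u\|q)$ leads to $(q,v)$ in one locally orthogonal step, with perturbation $u-\tilde u$. By Lemma 1,

$$c(q,v)\le c(q^-,v^-)+\|u-\tilde u\|,\qquad d(q^-,v^-)\le d(q,v)+4\|u-\tilde u\|.$$

So (4.1) holds at $(q,v)$ if it holds at $(q^-,v^-)$ for vectors $\tilde u$ arbitrarily near $u$.

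If $q$ does not span an eigenspace, almost every $\tilde u\perp q$ has a nonzero component in every eigenspace. This proves (4.1) for such $q$. If $q$ does span an eigenspace, then almost every $\tilde u\perp q$ does not, since $N\ge3$. The case just proved then applies to $(q^-,v^-)$. ∎

## 7. PROOF THAT EVERY PAIR IS PRODUCED WITHIN N STEPS

The construction is related to the factorization of an orthogonal matrix into reflections by means of Wall's form [20], and to the compact representation of such products [16].

Take $A=\operatorname{diag}(\lambda_i)$ and $E=\operatorname{diag}(\lambda_i'-\lambda_i)$, and write $A(q,v)=V(A+E)V^T$ with $V$ orthogonal. Choose the signs of the columns of $V$ by O'Dorney's lemma, and let $\Omega=2(I-V)^{-1}=I+K$. Define

$$[x,y]=x^T\Omega y,\qquad D=\tfrac12\Omega^TE\Omega.$$

Then $[x,y]+[y,x]=2\langle x,y\rangle$. Each row of $\Omega$ has squared norm at most $N$, so

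$$\|D\|\le\|D\|_1\le Nd/2.\tag{7.1}$$

Since $V=-\Omega^T\Omega^{-1}=-\Omega^{-1}\Omega^T$, the relation $A(q,v)V=V(A+E)$ becomes $\Omega A(q,v)\Omega^T=\Omega^T(A+E)\Omega$. Also $\Omega A\Omega^T-\Omega^TA\Omega=2(\Omega A-A\Omega)$. It follows that

$$[x,Ay]-[Ax,y]=[x,q][y,v]+[x,v][y,q]+x^TDy.\tag{7.2}$$

Set $p^1=q$ and $u^1=v$. Suppose that unit vectors $p^1,\dots,p^k$ have been found with $[p^l,p^i]=0$ for $i<l$. The matrix $([p^i,p^l])$ is unit upper triangular. Hence the vectors are linearly independent, and there is a unique decomposition

$$Ap^k=u^k+\eta_kp^k+h^k+w^k,\tag{7.3}$$

with $h^k\in\operatorname{span}\{p^1,\dots,p^{k-1}\}$ and $[w^k,p^i]=0$ for $i\le k$.

Put $\gamma_k=\|w^k\|$. If $\gamma_k=0$, stop and set $L=k$. Otherwise set $p^{k+1}=w^k/\gamma_k$ and $u^{k+1}=\gamma_kp^k$. By linear independence, the process stops with $L\le N$. Let $\kappa_0=\langle v,q\rangle$ and $\kappa_k=\langle w^k,p^k\rangle$, so that $\langle u^k,p^k\rangle=\kappa_{k-1}$.

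LEMMA 5. *For every $k$, $\|h^k\|\le Nd/2$ and $|\kappa_k|\le Nd/2$.*

*Proof.* For $i<k$, (7.3) gives

$$[p^k,Ap^i]=\delta_{i1}[p^k,v]+\gamma_{k-1}\delta_{i,k-1},\qquad[Ap^k,p^i]=\gamma_{k-1}\delta_{i,k-1}+[h^k,p^i].$$

Substituting in (7.2), we obtain

$$[h^k,p^i]=-\langle Dp^k,p^i\rangle,\qquad i<k.\tag{7.4}$$

With $x=y=p^k$, the left side of (7.2) is

$$2\delta_{k1}[q,v]-2\kappa_{k-1}-2\langle h^k,p^k\rangle+2\kappa_k,$$

and the right side is $2\delta_{k1}[q,v]+\langle Dp^k,p^k\rangle$. Hence

$$2(\kappa_k-\kappa_{k-1})=2\langle h^k,p^k\rangle+\langle Dp^k,p^k\rangle.\tag{7.5}$$

Define $Z_k$ by $I-2Z_k=H_{p^k}\cdots H_{p^1}$. Then $\|Z_k\|\le1$, and

$$Z_0=0,\qquad Z_k=Z_{k-1}+p^kp^{k\,T}(I-2Z_{k-1}).$$

For any $y$, induction shows that $Z_ky$ lies in the span of $p^1,\dots,p^k$ and that $[Z_ky,p^i]=\langle y,p^i\rangle$ for $i\le k$. The added multiple of $p^k$ does not affect the conditions with $i<k$. The condition with $i=k$ follows from $[Z_{k-1}y,p^k]=2\langle Z_{k-1}y,p^k\rangle$.

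By (7.4) and uniqueness, $h^k=-Z_{k-1}Dp^k$, and (7.1) gives the first bound. The right side of (7.5) now equals $\operatorname{tr}((Z_k-Z_{k-1})D)$. Summing, and using (3.2) and (7.1),

$$|\kappa_k|=\big|\kappa_0+\tfrac12\operatorname{tr}(Z_kD)\big|\le d/4+Nd/4\le Nd/2.\qquad∎$$

*Proof of Theorem 3.* Reverse the sequence. For $j=1,\dots,L$ and $k=L+1-j$, put $q^j=p^k$ and $v^j=u^k$. Then $\beta_{j-1}q^{j-1}=w^k$, which is zero for $j=1$, and the last pair is $(q,v)$. By (2.3) and (7.3), the perturbations are

$$f^j=P_{p^k}h^k-\kappa_{k-1}p^k.$$

Lemma 5 bounds their norms by $Nd$. If $d=0$, the run is exact. The converse is (3.4). ∎

## 8. PROOF THAT EVERY COMPUTED PAIR IS NEAR AN EXACT ONE

Assume $\epsilon>0$, and put $\sigma=\sqrt{2J\epsilon}$ and $\rho=J^2\sigma$. By hypothesis $\rho\le\frac14$. Let $(\theta_a,x^a)$ be the orthonormal eigenpairs of $T$, signed so that $s_a\equiv e^Tx^a>0$. Define

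$$\ell(a,b)=\frac{|\theta_a-\theta_b|}{s_a+s_b},\qquad m_C=\max_{a\in C}s_a.$$

The following grouping resembles deflation in the divide-and-conquer method [4], in that it takes account of the weights as well as the gaps.

LEMMA 6. *The indices can be partitioned into clusters $C$, each with an assigned Ritz value $\theta_C$, so that*

$$\ell(a,b)\ge\sigma/m_C\quad(a\in C,\ b\notin C),\qquad s_b|\theta_b-\theta_C|\le2J\sigma m_C\quad(b\in C).\tag{8.1}$$

*Proof.* Begin with singletons, each its own leader. Examine the pairs $(a,b)$ in order of increasing $\ell$. If $a$ and $b$ lie in different clusters $C,C'$ and

$$\ell(a,b)<\sigma/\min\{m_C,m_{C'}\},$$

merge the clusters. Retain the leader with the larger $s$, breaking ties arbitrarily. At the end, let $\theta_C$ be the Ritz value of the leader of $C$.

Two indices in different final clusters failed the test when they were examined. The maxima can only have increased since then, so the first inequality holds.

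For the second, suppose $b$ is not a leader, and consider the merger in which it acquired its final leader. The pair examined then had $\ell<\sigma/s_b$, and so did all pairs used in earlier mergers. Thus $b$ is joined to its leader by fewer than $J$ such pairs, all of whose weights are at most $m_C$. Each changes $\theta$ by at most $2m_C\sigma/s_b$. ∎

For each cluster define, as in [5],

$$w_C=\Big(\sum_{a\in C}s_a^2\Big)^{1/2},\qquad z^C=\frac1{w_C}\sum_{a\in C}s_ax^a.$$

Let $Z$ have as columns the orthonormal vectors $z^C$ with $w_C>\sigma$. Let $\Theta$ be the diagonal matrix of the corresponding $\theta_C$, and let $c=Z^Te$.

LEMMA 7. *With $R$ and $r$ as in Paige's lemma,*

$$\|e-Zc\|\le\sqrt J\,\sigma,\quad\|TZ-Z\Theta\|\le2J^{3/2}\sigma,\quad\|Z^Tr\|\le J\sigma,\quad\|R^TZ\|\le\rho.$$

*Proof.* The first bound holds because $e=\sum_Cw_Cz^C$. The second follows from (8.1), since the columns of $TZ-Z\Theta$ are mutually orthogonal.

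Put $r_a=r^Tx^a$ and $R_{ab}=x^{a\,T}Rx^b$. In the eigenvector basis, (5.1) gives

$$\big|(\theta_a-\theta_b)R_{ab}-r_as_b\big|\le\sigma^2.$$

Taking $a=b$, we get $|r_as_a|\le\sigma^2$. Hence $|r^Tz^C|\le|C|\sigma$ for each retained cluster, which proves the third bound. For $a\ne b$, multiplying by $s_a$ gives

$$|s_aR_{ab}|\le\sigma^2/\ell(a,b).\tag{8.2}$$

The last row of $R$ is zero, so $\sum_as_aR_{ab}=0$. The component of $R^Tz^C$ along $x^b$ can therefore be written in two ways:

$$\frac1{w_C}\sum_{a\in C}s_aR_{ab}=-\frac1{w_C}\sum_{a\notin C}s_aR_{ab}.$$

Use the first if $b\notin C$, and the second if $b\in C$. In either case (8.1) and (8.2) bound each term $s_aR_{ab}$ by $\sigma m_C\le\sigma w_C$. Each component is thus at most $J\sigma$, and the Frobenius norm of $R^TZ$ is at most $J^2\sigma$. ∎

*Proof of Theorem 4.* Write $q=q^J$, $v=v^J$, and $Y=QZ$. Since $\|Q\|\le\sqrt J$, Lemma 7 and (2.2) give

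$$\|Y^TY-I\|\le2\rho,\qquad\|q-Yc\|\le\rho,\qquad\|Y^Tv\|\le\rho,$$

$$AY=Y\Theta+vc^T+G,\qquad\|G\|\le\sqrt J\,\epsilon+2J^2\sigma\le3\rho.$$

In particular, $Y$ has at least one column, it has full column rank, and its pseudoinverse satisfies $\|Y^+\|\le\sqrt2$. Let $\Pi=YY^+$, and define

$$\tilde q=\Pi q/\|\Pi q\|,\qquad\tilde v=(I-\Pi)v,$$

$$\tilde A=\Pi A\Pi+(I-\Pi)A(I-\Pi)+\tilde v\tilde q^T+\tilde q\tilde v^T.$$

Then $\|\tilde q-q\|\le2\rho$ and $\|\tilde v-v\|\le\sqrt2\rho$. Moreover,

$$(I-\Pi)A\Pi=\tilde v\,y^T+(I-\Pi)GY^+,\qquad y=Y(Y^TY)^{-1}c.$$

Since $\|c\|\le1$, we have $\|y-Yc\|\le2\sqrt2\rho$, and hence $\|y-\tilde q\|\le6\rho$. By (3.4),

$$2\|v\|\le\|A-A(q,v)\|\le2+8J\epsilon,$$

so $\|\tilde v\|\le\frac98$. Therefore

$$\|\tilde A-A\|=\|(I-\Pi)A\Pi-\tilde v\tilde q^T\|\le\big(\tfrac{27}4+3\sqrt2\big)\rho\le11\rho\le16J^{5/2}\sqrt\epsilon.$$

Apply exact Lanczos to $\Pi A\Pi$, starting from $\tilde q$, until it terminates. This takes at most $\operatorname{rank}\Pi\le\min\{J,N\}$ steps. In reverse order, the vectors form an exact run for $\tilde A$ that produces $(\tilde q,\tilde v)$. This proves (4.3).

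For the lower bound, take example (3.7) with $\epsilon=32t^2$. By Theorem 3, its pair is produced in at most two steps with perturbations at most $\epsilon$. Border the matrix and the vectors with zeros to obtain order $N$.

Let $\delta$ be the left side of (4.3) for some exact run. Since $Aq=2v$, we have $\|\tilde A\tilde q-2\tilde v\|\le4\delta$. Every exact pair satisfies $\langle\tilde A\tilde q,\tilde v\rangle=\|\tilde v\|^2$, so $\|\tilde v\|\le4\delta$. Hence $t\le5\delta$, and $\delta\ge\sqrt\epsilon/30$. ∎

## 9. CONCLUSIONS AND FURTHER REMARKS

For $N\ge3$, the least total perturbation contained in the last two Lanczos vectors can be found from those vectors and $A$ alone. The formula is exact for locally orthogonal runs and correct to within a constant factor in general. The substitute runs do not reproduce the tridiagonal matrix of the original run, so these results complement the enlarged models of [1, 5, 7].

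Greenbaum observes that a perturbed recurrence is not guaranteed to reach a step at which all of its Ritz values have stabilized. Theorem 2 describes what happens if a locally orthogonal run is no longer perturbed after step $J$, and its pair is not exceptional. The recurrence never terminates. Infinitely often, however, $\beta_j$ and hence every Ritz residual estimate fall below $\sum_{k\le J}\|f^k\|+\delta$, for any $\delta>0$. The bound (3.6) is akin to known lower bounds on the off-diagonal entries of reflectionless matrices [13].

Continuing exactly with $\tilde A$ from the pair in Theorem 4 yields mutually orthogonal new vectors and ends with a zero coefficient. These vectors continue the original run with perturbations of order $J^{5/2}\sqrt\epsilon$. This is the kind of continuation constructed in [5, Section 7]. The bound there is of order $\sqrt\epsilon$ when the unconverged Ritz values are well separated, and of order $\epsilon^{1/4}$ otherwise.

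Several questions remain. We have no bound on the length of the runs in Theorems 1 and 2, and we do not know the exact infimum when local orthogonality is dropped. We also do not know whether the factor $N$ in Theorem 3 can be removed, or whether $\tilde A$ in Theorem 4 can be taken to be $A$ itself.
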